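# Tight Dimension Bounds for Linear Readout of Features in Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the linear representation hypothesis, a network stores $m$ features as directions in $\mathbb R^d$ and reads them with linear probes. Garg, Kleinberg and Peng showed that for $k$-sparse inputs the smallest such $d$ lies between order $k^2\log(m/k)/\log k$ and order $k^2\log m$. We study this worst-case problem with the number of failed probes as a parameter: on every input, fewer than $L$ probes may err by more than $\varepsilon$. For $L\le k/4$ and $m\ge(k/\varepsilon)^{10}$ we prove
$$d=\Omega\left(\frac{k^2\log m}{\varepsilon^2\,(L+\log(k/\varepsilon))}\right).$$
The bound is optimal up to an absolute constant whenever $L\ge\log(k/\varepsilon)$. It is optimal for every $L$ when $m$ is polynomial in $k/\varepsilon$. The case of fewer failures together with superpolynomial $m$ remains open. As a consequence we obtain the optimal dimension of restricted isometries, including its dependence on the distortion. We also determine, up to a factor $\log(1/\varepsilon)$, the dimension needed when only the probes are linear. This nearly closes the gap in the measurement complexity of deterministic $\ell_1/\ell_1$ sparse recovery.

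## 1 Introduction

In feature superposition, an input is described by a sparse vector $z\in\mathbb R^m$ of feature values, and a hidden layer holds $Az\in\mathbb R^d$ with $d\ll m$ (Elhage et al., 2022). Feature $i$ is *linearly accessible* if an inner product $\langle b_i,Az\rangle$ approximates $z_i$. This is the operation available to a linear probe, or to a neuron in the next layer before its activation.

Linear access is costly. With an unrestricted decoder, $O(k\log(m/k))$ dimensions suffice for all $k$-sparse inputs. With linear probes and constant accuracy, Garg et al. (2026) proved that
$$d=\Omega\left(\frac{k^2}{\log k}\log\frac mk\right)\ \text{ is necessary,}\qquad d=O(k^2\log m)\ \text{ is sufficient.}$$

These bounds leave two questions. The first is which of them gives the right order. The second is whether the quadratic cost is robust. Their lower bound exhibits one input on which one of the $m$ probes fails, which leaves room for a much smaller representation that misreads only a handful of features.

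This paper answers the second question, and answers the first outside one regime. The dimension $k^2\log m/\log k$ is necessary even when $\log k$ probes may fail on every input, and it is then also sufficient. Beyond that point the optimal dimension falls in inverse proportion to the number of failures, down to the compressed sensing order $k\log m$. The lower bound makes no assumption on norms, on tied weights, or on the size of the errors of the failed probes.

The matching constructions are classical, and the contribution lies in the lower bounds. We do not resolve the regime with $o(\log(k/\varepsilon))$ failures and superpolynomially many features. Section 5 explains why it contains an old problem in coding theory.

## 2 Related work

### 2.1 Superposition and sparse recovery

**Linear probes.** The closest work is Garg et al. (2026), whose model is the case $L=1$ of ours. Ivanitskiy et al. (2026) give a worst-case recovery criterion for a given dictionary and prove guarantees for random supports. Vompa (2026) gives high-probability guarantees for linear accessibility. Shi et al. (2026) survey the area.

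**Compressed sensing.** Random matrices with $O(\eta^{-2}k\log(m/k))$ rows are restricted isometries of order $k$ and distortion $\eta$ (Baraniuk et al., 2008). The standard lower bounds are $\Omega(k/\eta^2)$ and $\Omega(k\log(m/k))$, proved separately (Foucart and Rauhut, 2013). For deterministic $\ell_1/\ell_1$ recovery with factor $1+\varepsilon$, $O(\varepsilon^{-2}k\log(m/k))$ measurements suffice (Indyk and Ružić, 2008). The best lower bound we know of is $\Omega(k/\varepsilon^2+k\log(m/k)/\varepsilon)$ (Nelson et al., 2014).

**Group testing.** Allowing false positives is known to break the quadratic barrier in group testing (Indyk et al., 2010). That setting has Boolean measurements, while ours allows arbitrary real weights and cancellation.

### 2.2 Rank bounds

The rank of a matrix close to the identity can be bounded through its trace and Frobenius norm (Welch, 1974), and more sharply through its entrywise powers (Alon, 2009). Latała and Nayar (2020) use this method to bound moments. Garg et al. combine Alon's bound with Turán's theorem, and we use that combination too.

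The method loses a logarithmic factor. Larsen and Nelson (2017) removed the corresponding factor for Euclidean dimension reduction by choosing a richer point set. Our additional tools are the counting argument of Kővári, Sós and Turán (1954), which also underlies the disperser bounds of Radhakrishnan and Ta-Shma (2000), and a leave-one-out analysis of a posterior in the spirit of the cavity method (Mézard and Montanari, 2009).

## 3 Linear readout from superposition

Section 3.1 recalls two matrix properties, Section 3.2 states the problem, and Section 3.3 gives the constructions. Section 3.4 presents the main bound, and Section 3.5 treats nonlinear representations. Logarithms are natural. All proofs are in the appendix.

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $m$ | Number of features | $k$ | Sparsity |
| $d$ | Dimension | $\varepsilon$ | Accuracy |
| $A$ | Feature directions $a_j$ | $B$ | Probes $b_i$ |
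| $L$ | Strict bound on failed probes | $\delta$ | $\varepsilon/k$ |

### 3.1 Coherence and restricted isometry

**Definition 1.** The *coherence* of a matrix $A\in\mathbb R^{d\times m}$ with unit columns is $\max_{i\ne j}|\langle a_i,a_j\rangle|$. A matrix $A$ is a *$(2k,\eta)$-restricted isometry* if $\|A_S^\top A_S-I\|_{\rm op}\le\eta$ for every set $S$ of at most $2k$ columns.

We use two published constructions.

* **(F1)** For $0<\eta<1$ and $2k\le m$, there is a $(2k,\eta)$-restricted isometry with $d\le C\eta^{-2}k\log(m/k)$, where $C$ is absolute (Foucart and Rauhut, 2013, Chapter 9).
* **(F2)** For a prime $q$ and an integer $2\le r\le q$, there is a $q^2\times q^r$ matrix with unit columns and coherence at most $(r-1)/q$ (DeVore, 2007). Its columns are the normalized indicators of the graphs of polynomials of degree less than $r$ over $\mathbb F_q$.

### 3.2 Problem statement

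**Definition 2.** Given $A,B\in\mathbb R^{d\times m}$, probe $i$ *fails* on $z$ if $|\langle b_i,Az\rangle-z_i|>\varepsilon$. Let $D(m,k,\varepsilon,L)$ be the least $d$ for which some $A$ and $B$ have fewer than $L$ failed probes on every $k$-sparse $z\in[-1,1]^m$.

Here $k$-sparse means having at most $k$ nonzero entries. The set of failed probes may depend on $z$. In Sections 3.3 and 3.4 we assume
$$k\ge200,\qquad 0<\varepsilon\le\tfrac12,\qquad 1\le L\le k/4,\qquad m\ge(k/\varepsilon)^{10}.\tag{1}$$

### 3.3 Constructions

Both upper bounds use tied weights, $B=A$, and follow directly from (F1) and (F2).

**Proposition 3.** Under (1),
$$D(m,k,\varepsilon,L)\le\frac{k^2}{\varepsilon^2}\min\left\{\frac{C\log m}{L},\ 5\left(\frac{\log m}{\log(k/\varepsilon)}\right)^2\right\}.$$

### 3.4 Dimension bound

We now state the main result.

**Theorem 4.** Under (1), with $c=10^{-7}$,
$$D(m,k,\varepsilon,L)\ \ge\ c\,\frac{k^2\log m}{\varepsilon^2\,(L+\log(k/\varepsilon))}.$$

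Combining it with Proposition 3 gives the optimal order.

**Corollary 5.** Under (1),
$$D(m,k,\varepsilon,L)=\Theta\left(\frac{k^2\log m}{\varepsilon^2\,(L+\log(k/\varepsilon))}\right)$$
in each of the following cases:

1. $L\ge\log(k/\varepsilon)$, with absolute constants and no upper limit on $m$.
2. $m\le(k/\varepsilon)^K$, for every $L$, with constants depending only on $K$.

For polynomially many features, the dimension stays at order $k^2/\varepsilon^2$ until about $\log(k/\varepsilon)$ failures are allowed, and it then decreases as $1/L$. Algebraic low-coherence matrices are optimal before this transition, and random matrices are optimal after it. The endpoint $L=1$ of case 2 also follows by combining the argument of Garg et al. with (F2). The dependence on $L$ is the new part.

Theorem 4 can also be read as a count of errors. At constant accuracy, if $d$ is between a large multiple of $k\log m$ and a small multiple of $k^2\log m/\log k$, then some input makes $\Omega(k^2\log m/d)$ probes fail at once.

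At the other endpoint, $L=\lfloor k/4\rfloor$, the theorem shows that (F1) is optimal in all its parameters jointly.

**Corollary 6.** Let $0<\eta\le1/6$, $k\ge\max\{200,\log(1/\eta)\}$ and $m\ge(k/\eta)^{10}$. Every $(2k,\eta)$-restricted isometry with $m$ columns has $d\ge c\,k\log m/(18\eta^2)$.

A condition of order $k\ge\log(1/\eta)$ is needed here. For $m$ polynomial in $k/\eta$, (F2) gives a restricted isometry with $O(k^2/\eta^2)$ rows. This is $o(k\log m/\eta^2)$ when $k=o(\log(1/\eta))$.

### 3.5 Improvement under nonlinear representation

We next keep the probes linear and let the representation be arbitrary. Let $D_{\rm acc}(m,k,\varepsilon)$ be the least $d$ for which there is $B\in\mathbb R^{d\times m}$ with the following property: every $k$-sparse $z\in[-1,1]^m$ has some $x\in\mathbb R^d$ with $\|B^\top x-z\|_\infty\le\varepsilon$. No failed probes are allowed.

**Theorem 7.** For all $k\ge1$, $0<\varepsilon\le1/6$ and $m\ge2k/\varepsilon^2$,
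$$\frac{k\log(m/k)}{200\,\varepsilon^2\log(1/\varepsilon)}\ \le\ D_{\rm acc}(m,k,\varepsilon)\ \le\ \frac{4Ck\log(m/k)}{\varepsilon^2}.$$

A nonlinear representation therefore saves a factor of about $k$, but the cost of accuracy still multiplies $k\log(m/k)$. By duality, the same lower bound holds for a linear representation with an arbitrary decoder, provided the decoder must tolerate a dense background.

**Corollary 8.** Let $k,\varepsilon,m$ be as in Theorem 7. Suppose $A\in\mathbb R^{d\times m}$ and a map $\Delta:\mathbb R^d\to\mathbb R^m$ satisfy
$$\|z-\Delta(Az)\|_1\le(1+\varepsilon)\min_{z'\ k\text{-sparse}}\|z-z'\|_1\qquad\text{for all }z\in\mathbb R^m.$$
Then $d\ge k\log(m/k)/(200\,\varepsilon^2\log(1/\varepsilon))$.

Compared with Nelson et al. (2014), the coefficient of $k\log(m/k)$ rises from $1/\varepsilon$ to $1/(\varepsilon^2\log(1/\varepsilon))$. This is within $O(\log(1/\varepsilon))$ of the known upper bound.

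## 4 Conclusion and future work

We determined the trade-off between dimension and the number of misread features under linear readout, whenever logarithmically many failures are allowed or the number of features is polynomial. The quadratic cost of linear access survives logarithmically many failures, and reaching the compressed sensing dimension requires $\Omega(k)$ of them.

Natural next steps are to extend Theorem 4 to threshold probes on binary inputs, and to decide whether the factor $\log(1/\varepsilon)$ in Theorem 7 disappears for large $k$.

## 5 Limitations

The gap remains open when $L=o(\log(k/\varepsilon))$ and $m$ is superpolynomial in $k/\varepsilon$. This includes the original problem of Garg et al. for such $m$.

To see the obstacle, let $\rho(n,\alpha)$ be the least rank of an $n\times n$ matrix with unit diagonal and off-diagonal entries in $[-\alpha,\alpha]$. Lemma 13 below and the triangle inequality give
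$$\rho\big(\lceil m/(20k)\rceil,\,12\delta\big)\le D(m,k,\varepsilon,1)\le\rho(m,\delta).$$
Suppose one proved a lower bound of order $\delta^{-2}\log m$ as $m\to\infty$. Then binary codes whose relative distances all lie within $\delta/2$ of $1/2$ would have rate $O(\delta^2)$. To our knowledge this is a long-standing open problem.

We have not optimized the constant $c$ or the exponent $10$ in (1). The results are asymptotic, and they concern worst-case inputs, which may be rare in real data.

## A Proofs

### A.1 Proof of Proposition 3

Take $B=A$ and put $E=A^\top A-I$. Let $z\in[-1,1]^m$ be $k$-sparse.

If $A$ is a $(2k,\eta)$-restricted isometry and $|T|=L$, then
$$\|(Ez)_T\|_2\le\eta\|z\|_2\le\eta\sqrt k.\tag{2}$$
For $\eta=\varepsilon\sqrt{L/k}$, the probes in $T$ therefore cannot all fail. Now (F1) gives the first bound.

For the second, let $r=\lceil\log m/\log(1/\delta)\rceil$ and choose a prime $q\in[r/\delta,2r/\delta]$. Then $q^r\ge m$, so (F2) supplies $m$ columns with coherence at most $\delta$. Hence $\|Ez\|_\infty\le k\delta=\varepsilon$. The dimension is at most $4r^2/\delta^2$, and (1) gives $r\le1.1\log m/\log(1/\delta)$. ∎

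### A.2 Proof of the main theorem

The first lemma is the Welch–Alon argument, stated for general polynomials.

**Lemma 9.** Let $N$ be a square matrix with unit diagonal and entries $N_{uw}=Q_w(x_u)$. Here $x_u\in\mathbb R^d$, and each $Q_w$ is a homogeneous polynomial of degree $\ell\ge1$. Suppose the mean of the squared entries of $N$ is at most $\gamma^{2\ell}$.

1. If $\ell=1$, then $d\ge\gamma^{-2}$.
2. If $\gamma\le2/5$, then $d\ge\ell/(5\gamma^2)$.

*Proof.* The trace is at most the sum of the singular values. By Cauchy–Schwarz,
$$\operatorname{rank}N\ge(\operatorname{tr}N)^2/\|N\|_F^2\ge\gamma^{-2\ell}.$$
Expanding in monomials gives $\operatorname{rank}N\le\binom{d+\ell-1}{\ell}$, which proves part 1. The binomial coefficient is at most $(e(d+\ell)/\ell)^\ell$. Thus $d\ge\ell\gamma^{-2}(e^{-1}-\gamma^2)$, which proves part 2. ∎

For the rest of this subsection assume (1), so that $\delta\le1/400$. Call a square matrix $E$ *admissible* if, for every $k$-sparse $z$ with $\|z\|_\infty\le1$, fewer than $L$ indices satisfy $|(Ez)_i|>\varepsilon$. Definition 2 asks that $B^\top A-I$ be admissible. Principal submatrices of an admissible matrix are admissible.

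We will show that admissibility bounds the moments of the entries, and then apply Lemma 9.

**Lemma 10.** Let $E$ be admissible, $\|z\|_\infty\le1$ and $\|z\|_1\le k/2$. Then fewer than $L$ indices satisfy $|(Ez)_i|>\varepsilon$.

*Proof.* Suppose $T$ is a set of $L$ such indices. Write $z_j=\sigma_j|z_j|$ with $\sigma_j=\pm1$. Consider the vectors $w$ with entries in $[0,1]$ that satisfy
$$\sum_jw_j=\|z\|_1,\qquad\sum_jE_{ij}\sigma_jw_j=(Ez)_i\quad(i\in T).$$
They form a nonempty polytope. A vertex has at most $L+1$ entries in $(0,1)$ and at most $k/2$ entries equal to $1$. So $(\sigma_jw_j)_j$ is $k$-sparse and violates admissibility. ∎

**Lemma 11.** Let $E$ be admissible. Let $z^1,\dots,z^g$ have entries in $[-1,1]$ and disjoint supports of total size at most $k$. Then fewer than $2L$ indices $i$ satisfy $\max_a|(Ez^a)_i|>\varepsilon$.

*Proof.* Let $z=\sum_a\xi_az^a$ with independent uniform signs $\xi_a$. Suppose $|(Ez^a)_i|>\varepsilon$. Whatever the other signs are, at least one value of $\xi_a$ gives $|(Ez)_i|>\varepsilon$. If there were $2L$ such indices, $z$ would have at least $L$ failures in expectation. ∎

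**Lemma 12.** Let $E$ be an admissible $n\times n$ matrix with $n\ge k$, and let $r\in\{1,\dots,L\}$. The fraction of entries with $|E_{ij}|>6L\delta/r$ is at most $6(k/n)^{1/r}$.

*Proof.* Mark the entries greater than $6L\delta/r$. Put
$$g=\lceil2L/r\rceil\le3L/r,\qquad t=\lfloor k/g\rfloor\ge kr/(6L).$$
If an $r\times t$ submatrix is fully marked, the indicator $z$ of its columns gives $(Ez)_i>\varepsilon$ on each of its rows.

Take a maximal family of fully marked $r\times t$ submatrices with disjoint row sets and disjoint column sets. By Lemma 11 it has fewer than $g$ members. It therefore occupies fewer than $2L$ rows and at most $k$ columns. Erase all marks in these rows and columns.

Let $e_j$ be the number of marks left in column $j$. No fully marked $r\times t$ submatrix remains, so $\sum_j\binom{e_j}{r}\le t\binom nr$. Hence $\sum_j(e_j-r)_+^r\le kn^r$. By Jensen's inequality, the mean of the $e_j$ is at most $r+n(k/n)^{1/r}$.

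The original fraction of marked entries is thus at most
$$(k/n)^{1/r}+(r+2L+k)/n\le3(k/n)^{1/r}.$$
The same argument applies to $-E$. ∎

**Lemma 13.** An admissible $m\times m$ matrix has an $n\times n$ principal submatrix $E$ with $n\ge m/(20k)$ and
$$|E_{ii}|\le\varepsilon,\qquad|E_{ij}|\le6L\delta\quad(i\ne j).\tag{3}$$

*Proof.* Join two distinct indices if either of the two corresponding entries exceeds $6L\delta$ in absolute value. By Lemma 12 with $r=1$, this graph has at most $6km$ edges. Turán's theorem gives an independent set of size at least $m/(12k+1)$.

Fewer than $2L$ diagonal entries exceed $\varepsilon$ in absolute value, since otherwise $2L$ standard basis vectors would contradict Lemma 11. Deleting these indices leaves at least $m/(20k)$. ∎

Fix this $n$ and put $\Lambda=\log(n/k)$. By (1),
$$n\ge\delta^{-8}\ge k^8,\qquad\Lambda\ge\tfrac12\log m.\tag{4}$$

When $L<\Lambda$, the tail bound of Lemma 12 is enough. When $L\ge\Lambda$, we need a sharper bound on the second moment. To obtain it, we hide a random signed column, let each row give a weak hint about it, and use the scaled posterior mean as the input. The hints are too weak to identify the column, so this input is spread out. Yet a row's own hint can push that row's error past $\varepsilon$.

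**Lemma 14.** Let $E$ be the submatrix from Lemma 13 and suppose $L\ge\Lambda$. Put
$$v=\frac{2^{16}L\delta^2}{\Lambda},\qquad v_j=\frac1n\sum_{i\ne j}E_{ij}^2.$$
Then fewer than $n/2$ columns satisfy $v_j>v$.

*Proof.* Suppose that $H=\{j:v_j>v\}$ has at least $n/2$ elements. For $j\in H$ define $F_{jj}=0$ and $F_{ij}=(v/v_j)E_{ij}$ for $i\ne j$. Then
$$F_{ij}^2\le E_{ij}F_{ij}\le36L^2\delta^2,\qquad\sum_iE_{ij}F_{ij}=nv.\tag{5}$$

**The experiment.** Choose the integer $h\ge0$ with $L^2/2<2^h\le L^2$. Since $v\ge2^{16}\delta^2$, we have $2^hv\ge36L^2\delta^2$. For $t=0,\dots,h$ set
$$\pi_t=\frac{4L}{n}\,2^t,\qquad\lambda_t=\frac{16\delta}{2^tv}.$$

Each row $i$ produces an observation $O_i$. It is either a blank or a pair $(t,\sigma)$ with $0\le t\le h$ and $\sigma=\pm1$. We define a reference law $P_0$, and a law $P_\theta$ for each $\theta=(j,s)$ in $\Theta=H\times\{\pm1\}$. Under each of these laws the observations are independent, with
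$$P_0\big(O_i=(t,\sigma)\big)=\pi_t,\qquad P_\theta\big(O_i=(t,\sigma)\big)=\pi_t\big(1+(\lambda_t\sigma sF_{ij})_+\big).$$
The blank receives the remaining probability. This is at least $1/2$ under every law, because $\sum_{t,\sigma}\pi_t\le16L^3/n$, $\lambda_t|F_{ij}|\le L$ and $n\ge k^8$.

Let $P$ be the joint law in which $\theta$ is uniform on $\Theta$ and the observations follow $P_\theta$. Write
$$W_\theta=\frac{dP_\theta}{dP_0},\qquad Z=\frac1{|\Theta|}\sum_\theta W_\theta,\qquad\mu(\theta)=\frac{W_\theta}{|\Theta|Z}.$$
Thus $Z$ is the density of the observations under $P$ relative to $P_0$, and $\mu$ is the posterior. Define
$$z=\frac k2\sum_{(j,s)\in\Theta}\mu(j,s)\,s\,\mathbf e_j,$$
where $\mathbf e_j$ is a standard basis vector. Let $Y$ count the rows $i$ for which $O_i$ is not blank and $|(Ez)_i|>\varepsilon$. We bound $\mathbb E_PY$ in two ways.

**Upper bound.** Fix $\theta=(j,s)$ and a row $i$, and abbreviate $u_{t\sigma}=(\lambda_t\sigma sF_{ij})_+$. The $\chi^2$-divergence of the law of $O_i$ under $P_\theta$ from its law under $P_0$ is
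$$\sum_{t,\sigma}\pi_tu_{t\sigma}^2+\frac{\big(\sum_{t,\sigma}\pi_tu_{t\sigma}\big)^2}{P_0(O_i\text{ is blank})}\ \le\ 2\sum_{t,\sigma}\pi_tu_{t\sigma}^2\ =\ 2F_{ij}^2\sum_t\pi_t\lambda_t^2,$$
where the inequality is Cauchy–Schwarz. We have $\sum_t\pi_t\lambda_t^2\le2^{11}L\delta^2/(nv^2)$, and (5) gives $\sum_iF_{ij}^2\le nv$. By independence,
$$\mathbb E_0W_\theta^2\le\exp(2^{12}L\delta^2/v)=e^{\Lambda/16}\le n^{1/16}.\tag{6}$$

Let $\mathcal B$ be the event that $\max_\theta\mu(\theta)>1/k$. Outside $\mathcal B$ we have $\|z\|_\infty\le1$ and $\|z\|_1\le k/2$, so Lemma 10 gives $Y\le L-1$.

On $\mathcal B$ we have $Z\le(k/|\Theta|)\max_\theta W_\theta$. Also, $Y$ is at most the number of nonblank observations. Under $P_0$ that number is binomial with mean at most $16L^3$, so $\mathbb E_0Y^2\le(17L^3)^2$. Using Cauchy–Schwarz, (6) and $|\Theta|\ge n$,
$$\mathbb E_P[Y\mathbf 1_{\mathcal B}]=\mathbb E_0[ZY\mathbf 1_{\mathcal B}]\le\frac{17kL^3}{|\Theta|}\Big(\sum_\theta\mathbb E_0W_\theta^2\Big)^{1/2}\le17kL^3n^{-15/32}\le L.$$
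The last step uses $L\le k/4$ and $n\ge k^8$. Therefore $\mathbb E_PY\le2L-1$.

**Lower bound.** Fix a row $i$ and condition on all observations other than $O_i$. Let $\nu$ be the resulting posterior of $(j,s)$, and put
$$g_i=\mathbb E_\nu[E_{ij}F_{ij}]\in[0,2^hv].$$

Suppose first that $g_i>v/2$. Choose $t\in\{0,\dots,h\}$ with $2^{t-1}v<g_i\le2^tv$, so that $8\delta<\lambda_tg_i\le16\delta$. For $\sigma=\pm1$ define
$$\alpha_\sigma=\mathbb E_\nu\big[sE_{ij}\big(1+(\lambda_t\sigma sF_{ij})_+\big)\big],\qquad\beta_\sigma=\mathbb E_\nu\big[1+(\lambda_t\sigma sF_{ij})_+\big].$$
The conditional probability that $O_i=(t,\sigma)$ is $\pi_t\beta_\sigma\ge\pi_t$. On that event Bayes' rule gives
$$(Ez)_i=\frac k2\cdot\frac{\alpha_\sigma}{\beta_\sigma}.$$

Since $x_+-(-x)_+=x$, we have $\alpha_{+1}-\alpha_{-1}=\lambda_tg_i>8\delta$. So one sign $\sigma$ has $|\alpha_\sigma|>4\delta$. By (5) and $g_i>2^{15}\delta^2$,
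$$\beta_\sigma\le1+\lambda_t\sqrt{g_i}\le1+16\delta/\sqrt{g_i}\le2.$$
For that sign, $|(Ez)_i|>k\delta=\varepsilon$. Row $i$ is therefore counted in $Y$ with conditional probability at least $\pi_t\ge(4L/n)(g_i/v)$.

It follows that for every value of $g_i$, the conditional probability is at least $(4L/n)(g_i/v-1/2)$. The tower property and (5) give $\sum_i\mathbb E_Pg_i=nv$. Hence
$$\mathbb E_PY\ge\frac{4L}{n}\Big(n-\frac n2\Big)=2L,$$
which contradicts the upper bound. ∎

**Proof of Theorem 4.** Let $A,B$ satisfy Definition 2. Restrict to the $n$ indices given by Lemma 13, and write $M=I+E$ for the resulting submatrix of $B^\top A$. Then $M_{ii}\ge1/2$ and $M_{ij}/M_{ii}=\langle b_i/M_{ii},a_j\rangle$. Lemma 9 therefore applies to every entrywise power of $(M_{ij}/M_{ii})$, and to their principal submatrices.

*Case $L\ge\Lambda$.* By Lemma 14, the set $J=\{j:v_j\le v\}$ has more than $n/2$ elements. The mean squared entry of $(M_{ij}/M_{ii})_{i,j\in J}$ is at most
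$$\frac{1+4nv}{|J|}\le\frac2n+8v\le9v.$$
Lemma 9(1) and (4) give
$$d\ge\frac1{9v}\ge\frac{\log m}{18\cdot2^{16}L\delta^2}.$$

*Case $L<\Lambda$.* Put
$$p=\left\lceil\frac{\Lambda}{4(L+\log(1/\delta))}\right\rceil,\qquad a=\frac{12L\delta}{\Lambda}.$$
Then $pL/\Lambda\le5/4$, so $2pa\le30\delta$. By (4),
$$2p\log(1/\delta)\le\Lambda/2+2\log(1/\delta)\le\log n,$$
so $1/n\le\delta^{2p}$.

Let $X=|E_{ij}|\mathbf 1_{i\ne j}$ for a uniformly random pair $(i,j)$. For $6\delta\le x<6L\delta$, apply Lemma 12 with $r=\lceil6L\delta/x\rceil$, which is at most $\min\{L,12L\delta/x\}$. This gives
$$\Pr(X>x)\le6e^{-x/a}.$$
For $x\ge6L\delta$ the probability is zero by (3). Integrating,
$$\mathbb EX^{2p}\le(6\delta)^{2p}+6\,(2p)!\,a^{2p}\le(6\delta)^{2p}+6(30\delta)^{2p}.$$

The mean squared entry of $\big((M_{ij}/M_{ii})^p\big)_{i,j}$ is thus at most
$$\delta^{2p}+(12\delta)^{2p}+6(60\delta)^{2p}\le7(60\delta)^{2p}\le(160\delta)^{2p}.$$
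Since $160\delta\le2/5$, Lemma 9(2) and (4) give
$$d\ge\frac{p}{5\cdot160^2\,\delta^2}\ge\frac{\log m}{40\cdot160^2\,\delta^2\,(L+\log(1/\delta))}.$$

In both cases the stated bound follows with $c=10^{-7}$. ∎

### A.3 Proofs of Corollaries 5 and 6

If $L\ge\log(k/\varepsilon)$, the first bound of Proposition 3 matches Theorem 4. Otherwise, the second bound exceeds that of Theorem 4 by a factor $O(\log m/\log(k/\varepsilon))$. This factor is $O(K)$ when $m\le(k/\varepsilon)^K$, which proves Corollary 5.

For Corollary 6, take $B=A$, $L=\lfloor k/4\rfloor$ and $\varepsilon=3\eta$. Then (1) holds and $\eta\sqrt k\le\varepsilon\sqrt L$. By (2), fewer than $L$ probes fail on every input. Theorem 4 and $L+\log(k/\varepsilon)\le2k$ give the claim. ∎

### A.4 Proofs of Theorem 7 and Corollary 8

**Lower bound.** Put $n=\lfloor m/k\rfloor\ge\varepsilon^{-2}$ and choose $k$ disjoint blocks of $n$ features each. Let
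$$p=\left\lfloor\frac{\log n}{2\log(1/\varepsilon)}\right\rfloor\ge1.$$
Then $1/n\le\varepsilon^{2p}$. Since $n\ge\sqrt{m/k}$, we also have $p\ge\log(m/k)/(8\log(1/\varepsilon))$.

Consider tuples $u=(u_1,\dots,u_k)$ with one feature from each block. For each $u$, choose $x_u$ so that $B^\top x_u$ is within $\varepsilon$ of the indicator of $\{u_1,\dots,u_k\}$ in every coordinate. For each tuple $w$ define
$$Q_w(x)=\prod_{l=1}^k\langle b_{w_l},x\rangle^p,$$
which is homogeneous of degree $kp$. As $Q_u(x_u)>0$, we may rescale $x_u$ so that $Q_u(x_u)=1$. Then
$$N_{uw}:=Q_w(x_u)=\prod_{l=1}^k\left(\frac{\langle b_{w_l},x_u\rangle}{\langle b_{u_l},x_u\rangle}\right)^p.$$

The ratios are unaffected by the rescaling. The $l$-th ratio equals $1$ if $w_l=u_l$, and otherwise has absolute value at most $\varepsilon/(1-\varepsilon)\le2\varepsilon$. The coordinates of a uniform $w$ are independent, so for every $u$,
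$$\mathbb E_wN_{uw}^2\le\big(1/n+(2\varepsilon)^{2p}\big)^k\le(5\varepsilon^2)^{kp}.$$
Lemma 9(2), with $\ell=kp$ and $\gamma=\sqrt5\,\varepsilon\le2/5$, gives $d\ge kp/(25\varepsilon^2)$. This is the lower bound.

**Upper bound.** By duality,
$$\min_x\|B^\top x-z\|_\infty=\max\{\langle z,y\rangle:By=0,\ \|y\|_1\le1\}.$$
So $B$ has the property defining $D_{\rm acc}$ exactly when
$$\|y_S\|_1\le\varepsilon\|y\|_1\qquad\text{for all }y\in\ker B\text{ and }|S|\le k.\tag{7}$$

A standard argument shows that a $(2k,\eta)$-restricted isometry $B$ with $\eta=\varepsilon/2$ satisfies (7). Split the coordinates of $y\in\ker B$ into blocks $S_0,S_1,\dots$ of size $k$, the last possibly smaller, in order of decreasing magnitude. Then
$$(1-\eta)\|y_{S_0}\|_2^2\le\|By_{S_0}\|_2^2=-\sum_{l\ge1}\langle By_{S_0},By_{S_l}\rangle\le\eta\|y_{S_0}\|_2\sum_{l\ge1}\|y_{S_l}\|_2\le\frac{\eta\|y_{S_0}\|_2\|y\|_1}{\sqrt k}.$$
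Hence $\|y_{S_0}\|_1\le\frac{\eta}{1-\eta}\|y\|_1\le\varepsilon\|y\|_1$. Now (F1) completes the proof of Theorem 7. ∎

**Proof of Corollary 8.** Let $y\in\ker A$ and $|S|\le k$. The guarantee forces $\Delta(Ay_S)=y_S$. Since $A(-y_{S^c})=Ay_S$, applying the guarantee to $-y_{S^c}$ gives $\|y\|_1\le(1+\varepsilon)\|y_{S^c}\|_1$. Thus $A$ satisfies (7), so $d\ge D_{\rm acc}(m,k,\vareps)$, and Theorem 7 applies. ∎
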